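# Nonparametric Bayesian Density-Density Regression from a Single Donor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a fixed number of donors reveals about a nonparametric regression function $f$ in density-density regression (DDR). One predictor distribution $F$ and its push-forward $f\sharp F$ are typically fitted exactly by infinitely many maps. We prove that under a Matérn or fractional Brownian prior with smoothness below one, a single generic pair nevertheless determines $f$ almost surely, whatever the dimensions of predictor and response. For Matérn priors and positive analytic densities on the plane, this holds exactly when $F$ has no Euclidean symmetry. As a special case of the general result, a Brownian path is determined by its exponentially discounted occupation measure. Such identifiability makes the ordinary posterior consistent, but we show that it does not do the same for the Wasserstein generalized posterior. In a univariate model with a smoother prior, we compute the limit of the generalized posterior and find that it can be decreasing when the identified truth is increasing. A randomization of the loss restores consistency.

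## 1 Introduction

We show that *one donor* can identify a nonparametric regression of one multivariate distribution on another. The regression function need not be monotone, injective or differentiable, and it may map a space of any dimension to the line. The information comes from the fine-scale fluctuations of the response distribution, which record the predictor density at the points where each response value is attained.

In the DDR model of Nguyen et al. (2025), donor $i$ supplies a predictor distribution $F_i$ on $\mathbb R^{d_1}$ and a response distribution $G_i$ on $\mathbb R^{d_2}$. The response is fitted by $f\sharp F_i$ through a generalized likelihood (Bissiri et al., 2016) based on sliced Wasserstein distance. Their consistency theorem assumes a compact parametric family with a unique risk minimizer, and they propose nonparametric priors as future work. Nguyen et al. (2026) drop uniqueness and prove concentration on the set of minimizers.

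For nonparametric $f$ this set can be very large. If a single predictor has a smooth density $\rho$ and $d_1\ge2$, the flow of $\rho^{-1}(\partial_2\chi,-\partial_1\chi,0,\dots,0)$ preserves it for every test function $\chi$ supported in $\{\rho>0\}$. Composing $f$ with such a flow leaves the loss unchanged. We therefore ask two questions. Do the data determine *almost every* $f$ under the prior? When they do, does the generalized posterior find it?

Earlier identifiability results restrict the shape of the map. Unlinked regression assumes monotonicity (Rigollet and Weed, 2019; Balabdaoui et al., 2021) or cyclical monotonicity (Slawski and Sen, 2022). Closest to our setting, Botvinick-Greenhouse and Yang (2026) prove that more than $2d+1$ generic densities determine a diffeomorphism between compact $d$-dimensional manifolds. In probability, Pemantle et al. (2001) and Zhao and Zhao (2026) recover features of a multivariate Brownian path from the occupation measure of its direction. A real Brownian path, in contrast, remains random given its unweighted occupation measure (Aldous, 1998; Warren and Yor, 1998).

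Our starting point is the classical formula for the quadratic variation of Brownian local time in the space variable (Bouleau and Yor, 1981; Perkins, 1982). We prove a weighted analogue for rough Gaussian fields: the push-forwards of two weights determine the push-forward of their product. Oscillating weights also give access to inner products of gradients. By iterating these operations, one generic density generates all weights, and hence determines $f$.

The second question has a negative answer. Doob's (1949) theorem converts almost sure identifiability into consistency of the ordinary posterior, and we show that it fails for the generalized posterior. Inconsistency under misspecified likelihoods is known in other problems (Grünwald and van Ommen, 2017). In our example the truth is drawn from the prior, fits the response exactly, and is a function of the data.

Section 2 recalls the loss and the priors. Section 3 states the identifiability and consistency results, and Section 4 applies them to Gaussian and exponential predictors. Section 5 determines the limit of the generalized posterior in a monotone problem. Section 6 concludes, and the Supplementary Materials contain the proofs.

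For notation, we write $d=d_1$, use $|\cdot|$ for the Euclidean norm, and set $\Gamma(a,b)=\nabla a\cdot\nabla b$. The letters $c$ and $C$ denote positive constants that may change between lines and do not depend on the asymptotic parameter.

## 2 Background on Generalized Posteriors and Matérn Priors

Let $Q_f(i,\theta,\cdot)$ be the quantile function of $\theta^\top f(X)$ for $X\sim F_i$. When second moments are finite, $Q_f$ belongs to
$$\mathcal H=L^2\big(\{1,\dots,N\}\times\mathbb S^{d_2-1}\times(0,1)\big),$$
with counting measure on the first factor and uniform distributions on the others. If $G_i=f^\star\sharp F_i$, the sliced Wasserstein loss and the generalized posterior under a prior $\Pi$ are
$$L(f)=\sum_{i=1}^N SW_2^2(f\sharp F_i,G_i)=\|Q_f-Q_{f^\star}\|_{\mathcal H}^2,\qquad \pi_w(df)\propto e^{-wL(f)}\,\Pi(df).\tag{1}$$
For $d_2=1$, $SW_2$ is the Wasserstein distance $W_2$. Letting $w\to\infty$ is equivalent to replicating the observed pairs at a fixed learning rate.

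For a smoothness $\nu>0$, put $s=\nu+d/2$ and
$$S(\omega)=c_0(\alpha^2+|\omega|^2)^{-s},\qquad c_0>0 .$$
For $\alpha>0$, the *Matérn field* $Z$ is the continuous centered Gaussian field with covariance $\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega$. Its variogram is
$$V(z)=\mathbb E\{Z(x+z)-Z(x)\}^2=2\int(1-\cos\omega\cdot z)\,S(\omega)\,d\omega .$$
For $\alpha=0$ and $\nu<1$, this variogram and $Z(0)=0$ define the *fractional Brownian field*. When $\nu<1$, in both cases $V$ is positive and smooth away from the origin, and $V(z)\sim2c_1|z|^{2\nu}$ as $z\to0$ for some $c_1>0$.

## 3 Nonparametric Bayesian Density-Density Regression

### 3.1 Identifiability

We fix $F_1,\dots,F_N$, draw $f^\star\sim\Pi$, and observe $G_i=f^\star\sharp F_i$. We work under two assumptions.

**Assumption 1 (Prior).** The coordinates of $f$ are independent copies of $\Lambda(Z)$. Here $Z$ is a field from Section 2, and the link $\Lambda:\mathbb R\to\mathbb R$ is a known $C^1$ function with $\Lambda'>0$.

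**Assumption 2 (Predictors).** There is an open set $D\subset\mathbb R^d$ such that each $F_i$ has a bounded density $\rho_i$ that is positive and $C^\infty$ on $D$ and zero elsewhere.

The identity link gives a Gaussian process prior, and $\Lambda=\exp$ gives a log-Gaussian prior for positive responses.

Let $\mathcal G$ be the $\sigma$-field generated by $G_1,\dots,G_N$ and the null sets. We call $f$ *identified* if there is a Borel map $\Phi$ with $f^\star|_D=\Phi(G_1,\dots,G_N)$ almost surely. It is *identified on an event* in $\mathcal G$ if this equality holds almost surely on that event.

Let $\mathcal I$ be the smallest set of functions on $D$ that contains $\log\rho_1,\dots,\log\rho_N$ and is closed under $\Gamma$. This set is countable and depends only on the predictors.

**Theorem 1.** *Suppose that Assumptions 1–2 hold with $0<\nu<1$, and let $d_1,d_2\ge1$ be arbitrary.*

*(a) If $\mathcal I$ separates the points of a Borel subset of $D$ of full Lebesgue measure, then $f$ is identified.*

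*(b) Let $\rho_0$ be any density as in Assumption 2. For Lebesgue-almost every polynomial $P$ of degree at most $4d+5$, the single predictor with density proportional to $\rho_0(x)\exp\{e^{-|x|^2}P(x)\}$ identifies $f$.*

The proof is in Appendix A.1. Its main step is a weak limit for products of characteristic functions at high frequency. For analytic densities, the criterion becomes a statement about symmetry.

**Theorem 2.** *Suppose that Assumptions 1–2 hold with $0<\nu<1$, $\alpha>0$, $D=\mathbb R^d$ and real-analytic densities. If $d\ge3$, suppose also that some $d$ members of $\mathcal I$ have linearly independent gradients at some point. Then $f$ is identified if and only if the identity is the only isometry of $\mathbb R^d$ that preserves every $F_i$.*

The proof is in Appendix A.2. Both theorems need the full response distributions. Under the identity link, the pseudo-bulk means are finitely many linear functionals of $f$, and conditioning on them leaves an infinite-dimensional Gaussian law.

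### 3.2 Posterior Consistency

We consider two posteriors. The first is the ordinary posterior given $m$ i.i.d. cells from each $G_i$.

The second is a randomized version of (1), for which we assume that $Q_f\in\mathcal H$ almost surely. Take an orthonormal basis $(e_k)$ of $\mathcal H$ and independent standard normal variables $\epsilon_{jk}$ generated by the analyst. For integer $w$, define
$$\widetilde\pi_w(df)\propto\exp\Big(-wL(f)+\sqrt2\sum_{j=1}^w\sum_{k\ge1}\epsilon_{jk}\langle Q_f,e_k\rangle\Big)\,\Pi(df).\tag{2}$$
The device of adding noise that matches the loss is taken from noisy approximate Bayesian computation (Fearnhead and Prangle, 2012).

**Proposition 1.** *Suppose that $f$ is identified on an event. Almost surely on that event, the ordinary posterior as $m\to\infty$, and $\widetilde\pi_w$ as $w\to\infty$, concentrate at $f^\star$ in the topology of locally uniform convergence on $D$.*

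This is an application of Doob's argument, given in Appendix A.3. With Theorem 1, it yields consistent nonparametric DDR from one donor.

## 4 Example: Gaussian and Exponential Predictors

The two simulation scenarios of Nguyen et al. (2025) draw predictor cells from Gaussian distributions and from mixtures of three Gaussians. For the population versions of these designs, we obtain the exact number of donors needed.

**Proposition 2.** *Let Assumption 1 hold with $0<\nu<1$ and $\alpha>0$, in any dimensions. One Gaussian predictor never identifies $f$, whereas two do for almost all means and covariances. One mixture of at least two Gaussians with fixed positive weights identifies $f$ for almost all means and covariances.*

The proof is in Appendix A.2.

For another example, take $D=(0,\infty)$ and $\rho(x)=e^{-x}$, so that $\log\rho$ already separates points. Theorem 1 with $\alpha=0$ and $\nu=1/2$ shows that the single random measure
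$$A\longmapsto\int_0^\infty e^{-t}\,\mathbf 1\{B_t\in A\}\,dt$$
almost surely determines the entire path of a real Brownian motion $B$. The same holds for fractional Brownian motion with any Hurst index in $(0,1)$.

## 5 Inconsistency of the Generalized Posterior

We now show that the randomization in (2) cannot be dropped in general. Let $d_1=d_2=N=1$, $D=(0,1)$, and $f^\star=\Lambda(Z^\star)$. Let $R$ be the distribution function of $F$, and put $T=R^{-1}\circ(1-R)$. The map $T$ is a decreasing involution that preserves $F$. On the event
$$\mathcal M=\{(Z^\star)'\text{ has no zero in }[0,1]\},$$
the functions $f^\star$ and $f^\star\circ T$ are monotone in opposite directions, and both have zero loss. With $\tau=|T'|^{1-1/(2s)}$, define
$$\Delta=\int_0^1\big\{\rho\,\Lambda'(Z^\star)^2\big\}^{1/(2s)}\big\{2s\tau+\tau^{1-2s}-2s-1\big\}\,dx .\tag{3}$$

**Theorem 3.** *Let Assumption 1 hold with $\nu>2$ and $\alpha>0$. Let $\rho$ be smooth and positive on $[0,1]$ and not symmetric about $1/2$.*

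*(a) The event $\mathcal M$ belongs to $\mathcal G$ and has positive probability, and $f$ is identified on $\mathcal M$.*

*(b) Almost surely on $\mathcal M$, as $w\to\infty$, the posterior $\pi_w$ concentrates in the uniform norm at $f^\star$ if $\Delta>0$, and at $f^\star\circ T$ if $\Delta<0$. The same holds when $G$ is replaced by the empirical distribution of $m$ cells, for any $w_m\to\infty$ with $w_m=\mathcal O(m)$.*

*(c) If $\Lambda$ is affine, then $\Delta>0$. For every other link, the density $\rho(x)=1+\beta(1-2x)$ gives $\Pi(\mathcal M\cap\{\Delta<0\})>0$ for all small $\beta>0$. If $\Lambda=\exp$, the conditional probability given $\mathcal M$ that $\pi_w$ concentrates at a decreasing function tends to one as $\beta\downarrow0$.*

The proof is in Appendix A.4. Given $\mathcal M$, the truth is increasing with probability $1/2$. Thus, under a log-Gaussian prior and a slightly tilted predictor, the generalized posterior becomes certain of the wrong direction of effect for about half of the monotone truths. By Proposition 1, the ordinary posterior based on the same cells finds the correct function almost surely on $\mathcal M$.

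## 6 Conclusion

Under a rough Gaussian prior, one asymmetric predictor distribution can carry enough information to recover the whole regression function. The ordinary posterior uses this kind of information correctly. A posterior built from the Wasserstein loss need not, unless the loss is randomized.

The results have several limitations. They hold for almost every function under the prior, require known predictor densities, and give no rates. The reconstruction iterates high-frequency limits, so we do not propose it as a practical estimator. Theorem 3 concerns univariate monotone truths and smoother priors than Theorem 1.

We do not know whether $\pi_w$ is consistent in the setting of Theorem 1, or whether the gradient condition in Theorem 2 can be removed for $d\ge3$.

---

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

The responses determine $Z\sharp F_i$ for each coordinate $\Lambda(Z)$ of $f^\star$, so it suffices to recover one scalar field $Z$. For complex $h\in L^1\cap L^\infty(D)$, extended by zero, put
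$$I_h(\xi)=\int h(x)e^{i\xi Z(x)}\,dx,\qquad [h]^2=\|h\|_1\big(\|h\|_1+\|h\|_\infty\big).$$
The first lemma is a moment bound in the style of Berman (1973).

**Lemma 1.** *For $|\xi|\ge1$, we have $\big(\mathbb E|I_h(\xi)|^4\big)^{1/4}\le C[h]\,|\xi|^{-d/(2\nu)}$.*

*Proof.* Let $\mu=\delta_{x_1}+\delta_{x_2}-\delta_{x_3}-\delta_{x_4}$ and $v=\operatorname{Var}\int Z\,d\mu=\int|\hat\mu|^2S$. Then
$$\mathbb E|I_h(\xi)|^4\le\int e^{-\xi^2v/2}\prod_{j=1}^4|h(x_j)|\,dx_j .$$
For each of the four points, consider its distance to the nearest point of opposite sign. Let $r$ be the largest of these distances, and put $r_0=\min(r,1)$. We claim that $v\ge cr_0^{2\nu}$.

Assume $r>0$, and let $x_j$ attain $r$. Fix a smooth $\chi\ge0$ supported in the open unit ball with $\chi(0)=1$, and set $\chi_0=\chi((\cdot-x_j)/r_0)$. This function vanishes at both points of sign opposite to $x_j$. Fourier inversion and the Cauchy–Schwarz inequality give
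$$1\le\Big|\int\chi_0\,d\mu\Big|^2\le Cv\int\frac{|\hat\chi_0|^2}{S}\le Cv\,r_0^{\,d-2s}=Cv\,r_0^{-2\nu},$$
which proves the claim.

Join two points of opposite sign when their distance is at most $r$. This bipartite graph on $2+2$ vertices has no isolated vertex, so it has a perfect matching. With $k(z)=\exp\{-c\xi^2\min(|z|,1)^{2\nu}\}$ and $c$ small, it follows that
$$e^{-\xi^2v/2}\le k(x_1-x_3)k(x_2-x_4)+k(x_1-x_4)k(x_2-x_3).$$
Finally,
$$\iint|h(x)h(x')|\,k(x-x')\,dx\,dx'\le C\|h\|_1\|h\|_\infty|\xi|^{-d/\nu}+\|h\|_1^2e^{-c\xi^2},$$
and the lemma follows. ∎

**Lemma 2 (Product rule).** *Let $h,k\in L^1\cap L^\infty(D)$, let $a\in C^1(D)$ be real, and fix $\eta\in\mathbb R$. Put $\lambda=\xi^{1/\nu}$ and $\Psi(p)=\int e^{ip\cdot z-c_1|z|^{2\nu}}dz$. As $\xi\to\infty$,*
$$X_\xi:=\lambda^d\,I_{he^{i\lambda a}}(\xi+\eta)\,I_{ke^{-i\lambda a}}(-\xi)\ \longrightarrow\ I_{hk\Psi(\nabla a)}(\eta)\qquad\text{weakly in }L^2(\Pi).$$

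*Proof.* Lemma 1 gives $\|X_\xi\|_{L^2}\le C[h][k]$ for large $\xi$. By bilinearity and truncation, we may assume that $h$ and $k$ have bounded support. By the same bound, it suffices to test against the variables $e^{iY}$, where $Y=\sum_jt_jZ(y_j)$ is a finite sum, since their span is dense in $L^2(\sigma(Z))$.

Write $x'=x-z/\lambda$, $U=\xi\{Z(x)-Z(x')\}$ and $M=\eta Z(x)+Y$. Then
$$\mathbb E[X_\xi e^{iY}]=\iint h(x)k(x')\,e^{i\lambda\{a(x)-a(x')\}}\,e^{-\operatorname{Var}(U+M)/2}\,dx\,dz .\tag{4}$$
On the support of the integrand, $\operatorname{Var}M\le C$ and $\operatorname{Var}U=\xi^2V(z/\lambda)\ge c|z|^{2\nu}$. Since $\operatorname{Var}(U+M)\ge\frac12\operatorname{Var}U-\operatorname{Var}M$, the integrand is dominated by $C|h(x)|e^{-c|z|^{2\nu}}$.

Fix $z$, and fix $x\in D$ different from $0$ and from every $y_j$. Then $\operatorname{Var}U\to2c_1|z|^{2\nu}$ and $\lambda\{a(x)-a(x')\}\to\nabla a(x)\cdot z$. Smoothness of $V$ away from the origin gives
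$$\operatorname{Cov}(U,Z(y_j))=\mathcal O(\xi\lambda^{-1}),\qquad \operatorname{Cov}(U,Z(x))=\mathcal O(\xi\lambda^{-2\nu}+\xi\lambda^{-1}).$$
Both tend to zero because $\nu<1$. Moreover, $k(\cdot-z/\lambda)\to k$ in $L^1$. Passing to the limit first in the $x$-integral and then in the $z$-integral shows that (4) tends to
$$\int h(x)k(x)\Psi(\nabla a(x))\,\mathbb E e^{iM}\,dx=\mathbb E\big[I_{hk\Psi(\nabla a)}(\eta)\,e^{iY}\big].\qquad∎$$

*Proof of Theorem 1(a).* Let $\mathcal A$ be the set of $h\in L^1\cap L^\infty(D)$ for which $I_h(\xi)$ is $\mathcal G$-measurable for every $\xi$. It is a vector space, is closed under conjugation, and contains each $\rho_i$. The $\mathcal G$-measurable variables form a closed, hence weakly closed, subspace of $L^2(\Pi)$. Since $\Psi(0)>0$, Lemma 2 with $a=0$ shows that $\mathcal A$ is closed under products.

Let $\mathcal B=\{b\in L^\infty(D):b\mathcal A\subset\mathcal A\}$. This algebra contains the constants and $\mathcal A$. It is closed under conjugation and under bounded almost everywhere convergence. By the functional monotone class theorem, $\mathcal B$ consists of the bounded functions measurable for the $\sigma$-field $\Sigma=\{A:\mathbf 1_A\in\mathcal B\}$. In particular, every $\log\rho_i$ is $\Sigma$-measurable.

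Suppose that $a$ is real, smooth and $\Sigma$-measurable. Then $\rho_1e^{\pm i\lambda ta}\in\mathcal A$ for all $\lambda$ and $t$, so Lemma 2 gives $\rho_1^2\Psi(t\nabla a)\in\mathcal A$. Hence $\Psi(t\nabla a)$ is $\Sigma$-measurable. As $t\to0$,
$$t^{-2}\{\Psi(0)-\Psi(tp)\}\to c|p|^2,$$
so $|\nabla a|^2$ is $\Sigma$-measurable. By polarization and induction, every member of $\mathcal I$ is $\Sigma$-measurable.

A countable family of Borel functions that separates the points of a standard Borel space generates its Borel $\sigma$-field, by the Lusin–Souslin theorem. Since $\Sigma$ contains the null sets, it therefore contains every ball $B\subset D$. Thus $I_{\rho_1\mathbf 1_B}(\xi)/F_1(B)$ is $\mathcal G$-measurable. Shrinking $B$ to a point $x$ shows that $e^{i\xi Z(x)}$ is $\mathcal G$-measurable for all $\xi$, and hence so is $Z(x)$. By continuity, $Z|_D$ is a $\mathcal G$-measurable element of the Polish space $C(D)$, which gives the map $\Phi$. ∎

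*Proof of Theorem 1(b).* We use a dimension count of the kind used for delay embeddings (Takens, 1981). Put
$$u=\log\rho_0+e^{-|x|^2}P,\qquad a_1=\Gamma(u,u),\qquad a_{k+1}=\Gamma(u,a_k).$$
By induction, for $k\ge2$,
$$a_k=2\,\nabla^ku[\nabla u,\dots,\nabla u]+\text{a polynomial in derivatives of $u$ of order less than }k.\tag{5}$$
Let $r=2d+2$. On the open set of triples $(P,x,x')$ with $x\ne x'$ in $D$ and $\nabla u(x)\ne0$, consider the map
$$\Theta(P,x,x')=\big(a_k(x)-a_k(x')\big)_{k=2}^{r}\in\mathbb R^{2d+1}.$$

Polynomials of degree at most $2r+1=4d+5$ have arbitrary Taylor expansions of order $r$ at two distinct points. This remains true after multiplication by $e^{-|x|^2}$. For each $k=2,\dots,r$, we can therefore perturb $u$ by a function whose expansion vanishes at $x'$ and equals $\{\nabla u(x)\cdot(\,\cdot-x)\}^k$ at $x$. By (5), the derivatives of $\Theta$ in these directions form a triangular matrix with nonzero diagonal.

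So $\Theta$ is a submersion, and its zero set has dimension one less than the space of polynomials. The projection of that set to the space of polynomials is null. For almost every $P$, the functions $a_k$ thus separate the points of $\{\nabla u\ne0\}$. By Fubini's theorem, this set has full measure in $D$ for almost every $P$, and part (a) applies. ∎

### A.2 Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2.* Suppose that an isometry $T\ne\mathrm{id}$ preserves every $F_i$. Then $f^\star\circ T$ has law $\Pi$ and the same responses as $f^\star$. Identifiability would give $f^\star\circ T=f^\star$ almost surely, which is impossible because $V>0$ away from the origin.

Conversely, suppose that there is no such isometry. Assume first that $b_1,\dots,b_d\in\mathcal I$ have independent gradients at some point. By analyticity, the matrix $g_{jk}=\Gamma(b_j,b_k)$ is invertible on an open set $D_0$ of full measure. Near each point of $D_0$, the map $b=(b_1,\dots,b_d)$ gives analytic coordinates, in which
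$$\frac{\partial a}{\partial b_j}=\sum_k(g^{-1})_{jk}\,\Gamma(b_k,a).$$
By iteration, each derivative of any $a\in\mathcal I$ in these coordinates is a fixed polynomial in members of $\mathcal I$ and $1/\det g$.

Let $x,x'\in D_0$ be points at which all members of $\mathcal I$ agree. Let $T$ be the local analytic diffeomorphism with $T(x)=x'$ and $b\circ T=b$. Each $a\in\mathcal I$ has the same Taylor series in the coordinates $b$ at $x$ and at $x'$, so $a\circ T=a$ near $x$. In particular $T$ preserves the $g_{jk}$, which are the coefficients of the inverse Euclidean metric. Thus $T$ is a local isometry and extends to an isometry of $\mathbb R^d$. By analyticity the extension preserves each $\rho_i$, so it is the identity and $x=x'$. Theorem 1(a) now applies.

It remains to verify the gradient condition for $d\le2$. For $d=1$, it holds because $u=\log\rho_1$ is not constant. For $d=2$, suppose that it fails. We use the classical fact that the gradient curves are then straight (see Wang, 1987): indeed, $\nabla\Gamma(u,u)=2\nabla^2u\,\nabla u$ is parallel to $\nabla u$.

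Let $\gamma(t)$ be a unit-speed level arc on which $\nabla u\neq0$, with unit normal $e(t)$ and $e'=-k\gamma'$. The identity $\nabla u(\gamma+re)\cdot\gamma'=0$ holds for small $r$, and hence for all $r$ by analyticity. It follows that $u(\gamma+re)=U(r)$ and $\nabla u(\gamma+re)=U'(r)e$ for a nonconstant analytic function $U$. Differentiating in $t$ gives
$$(1-rk)\,\nabla^2u\,\gamma'=-k\,U'(r)\,\gamma' .$$
So $U'(1/k(t))=0$ whenever $k(t)\ne0$. The continuous function $k$ therefore has countable range and is constant.

If $k=0$, a directional derivative of $u$ vanishes identically, contradicting the integrability of $\rho_1$. Otherwise $u$ is radial about some point. Each $\log\rho_i$ has gradient parallel to $\nabla u$, so it is radial about the same point. This contradicts the absence of symmetries. ∎

*Proof of Proposition 2.* A Gaussian distribution is invariant under reflection through its mean. The first paragraph of the preceding proof, which does not use the gradient condition, shows that it does not identify $f$.

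For a Gaussian density with mean $\mu$ and precision $\Omega$, the first $d$ functions in the sequence $u,\Gamma(u,u),\Gamma(u,\Gamma(u,u)),\dots$ have gradients proportional to $\Omega^k(x-\mu)$, $k=1,\dots,d$. These are independent for almost every $x$ when $\Omega$ has distinct eigenvalues. For a mixture, the corresponding determinant is analytic in $x$ and the parameters. It is not identically zero, as we see by taking all components equal. So the gradient condition holds for almost all parameters in both designs.

For almost all parameters, the covariances have distinct determinants. By uniqueness of finite Gaussian mixtures (Yakowitz and Spragins, 1968), a symmetry in either design then preserves every component. If the first covariance has distinct eigenvalues, the symmetry acts by sign changes in its eigenbasis, centered at $\mu_1$. It also fixes $\mu_2$, and almost surely $\mu_2-\mu_1$ has no zero coordinate in that basis. Hence it is the identity, and Theorem 2 applies. ∎

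### A.3 Proof of Proposition 1

By the Cameron–Martin formula, (2) is the conditional law of $f^\star$ given
$$Y_{jk}=\sqrt2\,\langle Q_{f^\star},e_k\rangle+\epsilon_{jk},\qquad j\le w,\quad k\ge1 .$$
Thus both posteriors are conditional laws along increasing filtrations. In both cases the completed limiting $\sigma$-field $\mathcal F_\infty$ contains $\mathcal G$. For the cells, this follows from the law of large numbers. For (2), averages of the $Y_{jk}$ recover $Q_{f^\star}$, and the Cramér–Wold theorem recovers the $G_i$.

For bounded continuous $\varphi$ on $C(D,\mathbb R^{d_2})$, the posterior mean of $\varphi$ converges almost surely to $\mathbb E[\varphi(f^\star)\mid\mathcal F_\infty]$. On the event of identifiability, this equals $\varphi(f^\star)$. Applying this to a countable convergence-determining family of functions completes the proof. ∎

### A.4 Proof of Theorem 3

Put $n=w^{1/(2s)}$, and note that $2s>5$. For continuous $g$ and continuous $b>0$ on $[0,1]$, define
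$$\mathcal E_w(b,g)=-\log\int\exp\Big(-w\int_0^1b\,(Z-g)^2dx\Big)\,\Pi(dZ).$$

We use the following Weyl law (Birman and Solomyak, 1977). Let $A$ be a self-adjoint classical pseudodifferential operator on $\mathbb R$ of order $-2s<0$. Suppose that its kernel has compact support and its principal symbol is $a(x)|\omega|^{-2s}$ with $a\ge0$. Then its positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ satisfy
$$k^{2s}\mu_k\to\Big(\frac1\pi\int a^{1/(2s)}dx\Big)^{2s}.\tag{6}$$

**Lemma 3.** *There is a constant $\kappa=\kappa(s,c_0)>0$ with the following property. For any smooth diffeomorphism $\psi$ of $[0,1]$, almost surely and simultaneously for all continuous $b>0$,*
$$n^{-1}\mathcal E_w(b,Z^\star\circ\psi)\to\kappa\int_0^1b^{1/(2s)}\big(2s+|\psi'|^{2s-1}\big)\,dx .$$

*Proof.* Since $\mathcal E_w$ is increasing in $b$, it suffices to treat each $b$ in a countable dense set. Let $K$ and $K'$ be the covariance operators of $\sqrt b\,Z$ and $\sqrt b\,(Z\circ\psi)$ on $L^2[0,1]$, and put $y=\sqrt b\,(Z^\star\circ\psi)$. Gaussian integration gives
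$$\mathcal E_w=\tfrac12\log\det(I+2wK)+q_w,\qquad q_w=w\langle y,(I+2wK)^{-1}y\rangle .$$
Both $Z$ and $Z\circ\psi$ have reproducing kernel Hilbert space $H^s[0,1]$, with equivalent norms, so $K'\le CK$. For $t$ in a neighborhood of zero, the function
$$D_w(t)=\tfrac12\log\det\{I+2w(K+tK')\}$$
is therefore well defined and concave, and $D_w'(0)=\mathbb Eq_w$.

Extend $\psi$ to a smooth diffeomorphism of $\mathbb R$, and extend $b$ by zero. Then $K+tK'=\sqrt b\,A_t\sqrt b$, where $A_t$ is a classical pseudodifferential operator with principal symbol
$$2\pi c_0\big(1+t|\psi'(x)|^{2s-1}\big)|\omega|^{-2s}.$$
By the min-max principle, the positive eigenvalues of $\chi A_t\chi$ increase with the weight $\chi\ge0$. Squeezing $\sqrt b$ between smooth compactly supported weights extends (6) to $K+tK'$. Summing $\log(1+2w\mu_k)$ over $k$ yields
$$n^{-1}D_w(t)\to2s\kappa\int_0^1\big\{b\,(1+t|\psi'|^{2s-1})\big\}^{1/(2s)}dx,$$
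with $\kappa$ depending only on $s$ and $c_0$. Derivatives of concave functions converge wherever the limit is differentiable. Hence
$$n^{-1}\mathbb Eq_w\to\kappa\int_0^1b^{1/(2s)}|\psi'|^{2s-1}dx .$$

The operator $B_w=w(I+2wK)^{-1/2}K'(I+2wK)^{-1/2}$ has bounded norm, so
$$\operatorname{Var}q_w=2\operatorname{tr}B_w^2\le C\operatorname{tr}B_w=\mathcal O(n).$$
Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence of $q_w/n$ along each geometric sequence of values of $w$. Since $q_w$ is increasing in $w$, letting the ratio of the sequence decrease to one proves the lemma. ∎

Set $g_0=Z^\star$ and $g_1=Z^\star\circ T$, and write $L(Z)$ for the loss of $\Lambda(Z)$. From now on, constants may depend on $Z^\star$. The paths are $C^2$ because $\nu>2$.

**Lemma 4.** *Fix $Z^\star\in\mathcal M$ and $\delta>0$. For large $n$, every $Z$ with $\|Z\|_{C^2}\le n$ and $L(Z)\le n^{-4}$ satisfies $\min_j\|Z-g_j\|_{C^1}<\delta$.*

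*Proof.* Let $A=\|Z^\star\|_\infty$. If $|Z|\ge A+2$ somewhere, then $|Z|\ge A+1$ on an interval of length $1/n$, which forces $L(Z)\ge c/n$. So $\|Z\|_\infty\le A+2$. The link is bi-Lipschitz on this range, and hence
$$W_2^2(Z\sharp F,Z^\star\sharp F)\le Cn^{-4}.\tag{7}$$

Suppose that $Z'$ has a zero. For fixed $\eta>0$, the function $Z$ then maps an interval of length $h=\eta/n$ into an interval of length $\eta h$. The quantile function of $Z\sharp F$ thus varies by at most $\eta h$ on an interval of length $ch$. The quantile function of $Z^\star\sharp F$ has slope bounded below. For small $\eta$, their squared $L^2$ distance is at least $ch^3$, contradicting (7).

So $Z$ is monotone in the same direction as some $g_j$. The coupling $(Z,g_j)\sharp F$ is then optimal, and (7) gives $\|Z-g_j\|_2^2\le Cn^{-4}$. The interpolation inequality
$$\|e\|_{C^1}\le C\|e\|_2^{2/5}\|e\|_{C^2}^{3/5}\tag{8}$$
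yields $\|Z-g_j\|_{C^1}\le Cn^{-1/5}$. ∎

*Proof of Theorem 3(a).* The prior has full support in $C^1[0,1]$, so $\Pi(\mathcal M)>0$. The event $\mathcal M$ holds exactly when $Z^\star\sharp F$ has a bounded density, so $\mathcal M\in\mathcal G$.

Let $Q$ be the quantile function of $Z^\star\sharp F$. On $\mathcal M$, the pair $\{g_0,g_1\}$ equals $\{Q\circ R,\,Q\circ(1-R)\}$, whose members are functions of $G$. Asymmetry of $\rho$ gives $|T'|\not\equiv1$. Since $\int|T'|=1$, Jensen's inequality gives $\int|T'|^{2s-1}>1$. By Lemma 3, $Z^\star$ is almost surely the member $g$ of the pair with the smaller value of $\lim_wn^{-1}\mathcal E_w(1,g)$. ∎

*Proof of Theorem 3(b).* Put $b_j=\rho\,\Lambda'(g_j)^2$ and $U_j=\{\|Z-g_j\|_{C^1}<\delta\}$. Given $\varepsilon\in(0,1)$, for all small $\delta$ every $Z\in U_j$ is monotone in the direction of $g_j$, and
$$(1-\varepsilon)\int b_j(Z-g_j)^2\le L(Z)=\int\rho\,\{\Lambda(Z)-\Lambda(g_j)\}^2\le(1+\varepsilon)\int b_j(Z-g_j)^2.\tag{9}$$
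Fernique's theorem gives $\Pi(\|Z\|_{C^2}>n)\le Ce^{-cn^2}$. With Lemma 4, this yields
$$\int_{(U_0\cup U_1)^c}e^{-wL}\,d\Pi\le Ce^{-cn^2}+e^{-cn^{2s-4}}.\tag{10}$$
Since $2s-4>1$, the right side decays faster than every exponential in $n$. By (8), the same bound holds for the contribution of $U_j^c$ to the Gaussian integrals defining $\mathcal E_w((1\pm\varepsilon)b_j,g_j)$.

Lemma 3 and (9) now show that all limit points of $-n^{-1}\log\int_{U_j}e^{-wL}d\Pi$ lie between $(1-\varepsilon)^{1/(2s)}\kappa J_j$ and $(1+\varepsilon)^{1/(2s)}\kappa J_j$, where
$$J_0=(2s+1)\int b_0^{1/(2s)},\qquad J_1=\int b_1^{1/(2s)}\big(2s+|T'|^{2s-1}\big).$$
If $J_j<J_{1-j}$, a small $\varepsilon$ gives $\pi_w(U_j)\to1$ for all small $\delta$.

Substitute $x\mapsto T(x)$ in $J_1$, using $\rho=(\rho\circ T)|T'|$ and $|T'|\circ T=1/|T'|$. The result is
$$J_1=\int b_0^{1/(2s)}\big(2s\tau+\tau^{1-2s}\big),$$
so $J_1-J_0=\Delta$.

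For the empirical loss $\widehat L$, put $\delta_m=W_2(\widehat G_m,G)$. The quantile function of $G$ is Lipschitz, so the Dvoretzky–Kiefer–Wolfowitz inequality gives $\delta_m^2=\mathcal O(m^{-1}\log m)$ almost surely. Hence $w_m\delta_m^2=o(n)$. By the triangle inequality,
$$(1-\varepsilon)L-\delta_m^2/\varepsilon\le\widehat L\le(1+\varepsilon)L+2\delta_m^2/\varepsilon .$$
The preceding estimates therefore hold with $w$ replaced by $(1\pm\varepsilon)w_m$, up to factors $e^{o(n)}$, and the conclusion is unchanged. ∎

*Proof of Theorem 3(c).* The function $H(\tau)=2s\tau+\tau^{1-2s}-2s-1$ is strictly convex, with $H(1)=0$ and $H'(1)=1$. The substitution above gives $\int\rho^{1/(2s)}(\tau-1)=0$. If $\Lambda'$ is constant, then $\Delta>0$, because $H(\tau)>\tau-1$ wherever $\tau\ne1$.

For $\rho=1+\beta(1-2x)$, we have $|T'|=1+2\beta(1-2x)+\mathcal O(\beta^2)$. For each fixed $Z^\star$, (3) becomes
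$$\Delta=(2-1/s)\,\beta\,\ell(Z^\star)+\mathcal O(\beta^2),\qquad \ell(Z)=\int_0^1\Lambda'(Z(x))^{1/s}(1-2x)\,dx .$$
If $\Lambda$ is not affine, choose $y_0,y_1$ with $\Lambda'(y_0)<\Lambda'(y_1)$. Take a smooth $Z$ with nonvanishing derivative and values between them, which stays near $y_0$ on most of $[0,\frac12]$ and near $y_1$ on most of $[\frac12,1]$. Then $\ell(Z)<0$. By full support and Fatou's lemma,
$$\liminf_{\beta\downarrow0}\Pi(\mathcal M\cap\{\Delta<0\})\ge\Pi(\mathcal M\cap\{\ell<0\})>0 .$$

For $\Lambda=\exp$, we have $\ell<0$ for every strictly increasing $Z$ and $\ell>0$ for every strictly decreasing $Z$. For each $Z^\star\in\mathcal M$, the sign of $\Delta$ therefore selects the decreasing function once $\beta$ is small enough. Part (b) and bounded convergence complete the proof. ∎
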